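# Rate-Loss Exponents for Polynomial Regression of Growing Order with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial regression from a compressed source, with the covariates known at the decoder, reaches the minimum generalization error at any positive rate when the order $k$ is fixed. This paper asks how fast $k$ may grow with the blocklength $n$. For uniform covariates and a power constraint on the regression function, the threshold is $k=\sqrt{n\ln n}$, with constant one, at every positive rate. Throughout the critical scale, the paper gives the exact exponent of the minimax excess loss. The usual scheme, a Gaussian test channel followed by least squares, breaks down earlier, at $k=\sqrt{(3-4\ln 2)\,n\ln n}$. Both results follow from the exact growth rate of every moment of the largest polynomial that is bounded at $n$ random points.

**Index Terms.** Source coding, side information, generalization error, minimax risk, potential theory.

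## I. Introduction

In learning under communication constraints, a decoder fits a predictor from a coded source $X$ and from side information $Y$. Raginsky [2] bounded the generalization error of such schemes. For polynomial regression of fixed order $k$, Wei, Mary and Dupraz [1] found that the excess loss vanishes at any positive rate. The excess loss of their scheme is proportional to $\mathbb E[\mathrm{Tr}(\tilde\Sigma\Sigma^{-1})]/n$, where $\tilde\Sigma$ and $\Sigma$ are the true and empirical moment matrices of $Y$. They control this trace through the condition number of $\tilde\Sigma$, which grows exponentially with $k$. This leaves open which orders can be learned from a block of length $n$.

Mourtada [3] showed that the same expected trace gives the minimax risk of uncompressed regression with unrestricted coefficients. For uniform $Y$, Cohen, Davenport and Leviatan [4] proved that least squares is stable with high probability when $k^2$ is below a small multiple of $n/\ln n$. Xu and Zhang [5] proved exponential instability when $k\asymp n^{\tau}$ with $\tau>1/2$. These results place a transition at $k=n^{1/2+o(1)}$. For equispaced points, Coppersmith and Rivlin [6] showed that a polynomial bounded on the sample can reach $\exp(\Theta(k^2/n))$; see [7], [8] for refinements and other deterministic grids. None of these works evaluates the expected loss near the transition, where it is governed by rare training sequences.

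This paper evaluates it, both for the scheme of [1] and for the best possible scheme. The main tool is a version of the Coppersmith–Rivlin theorem for random points, with the sharp constant for every moment.

Section II states the problem. Section III gives the results and derives the rate-loss bounds from the moment theorem, which is proved in Section IV. Section V gives numerical values.

## II. Problem Statement

### A. Notation

The letter $C$ denotes positive constants that may change from line to line and do not depend on $n$. The space of real polynomials of degree less than $k$ is $\mathcal F_k$. We write $\|q\|^2=\mathbb E[q(Y)^2]$ and $\|q\|_\infty=\max_{[0,1]}|q|$. The symbol $|\cdot|$ also denotes Euclidean norm and Lebesgue measure.

### B. Source definitions

The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d. copies of
$$X=f(Y)+N,\qquad f\in\mathcal F_k,$$
where $N\sim\mathcal N(0,\sigma^2)$ is independent of $Y$ and $\sigma^2>0$. After an affine change of variable, $Y$ is assumed to have a continuous, strictly positive density $p$ on $[0,1]$. Let $\rho=\min\{p(0),p(1)\}$, and assume by symmetry that $\rho=p(0)$. The uniform source used as an example in [1] has $\rho=1$.

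Unless stated otherwise, $n\to\infty$ with
$$t:=\frac{k^2}{\rho n},\qquad k=o(n),\qquad \ln n=O(t).\tag{1}$$
In particular $t\to\infty$ and $t=o(k)$.

### C. Polynomial regression

The generalization error of a predictor $\hat f$ is $\sigma^2+\|\hat f-f\|^2$, and the second term is the excess loss. The trace $T=\mathrm{Tr}(\tilde\Sigma\Sigma^{-1})$ does not depend on the basis of $\mathcal F_k$. We use an orthonormal basis $v(y)\in\mathbb R^k$ and identify polynomials with their coefficient vectors. Then $\tilde\Sigma=I$ and $\Sigma=\frac1n\sum_i v(Y_i)v(Y_i)^T$.

The scheme of [1] applies ordinary least squares (OLS) to the test channel output, which is $U=X+\Phi$ up to scaling, with independent $\Phi\sim\mathcal N(0,\sigma_\Phi^2)$. With $\sigma_U^2=\sigma^2+\sigma_\Phi^2$, it satisfies
$$\mathbb E\big[\|\hat f-f\|^2\,\big|\,\boldsymbol Y\big]=\sigma_U^2T/n.\tag{2}$$

For $q\in\mathcal F_k$ we use Markov's inequality $\|q'\|_\infty\le2k^2\|q\|_\infty$ and three other classical bounds [9], [10]. The Remez inequality, for a subset $\mathcal A$ of an interval $\mathcal I$, gives
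$$\max_{\mathcal I}|q|\le(4|\mathcal I|/|\mathcal A|)^{\deg q}\sup_{\mathcal A}|q|.\tag{3}$$
The Bernstein–Walsh inequality, with $\operatorname{arccosh}(1+u)\le\sqrt{2u}$, gives for complex $z$
$$\ln\frac{|q(z)|}{\|q\|_\infty}\le k\sqrt{2(|z|+|1-z|-1)}\le2k\sqrt{\operatorname{dist}(z,[0,1])}.\tag{4}$$
Comparison with Legendre polynomials gives
$$|v(y)|^2=\max_{q}\frac{q(y)^2}{\|q\|^2}\le C\min\Big\{k^2,\frac{k}{\sqrt{y(1-y)}}\Big\}.\tag{5}$$

### D. Coding scheme

**Definition 1.** A scheme of rate $R$ consists of an encoder, which maps $\boldsymbol X$ to one of $M_n\le2^{nR}$ messages, and a learner, which maps the message and $\boldsymbol Y$ to $\hat f\in\mathcal F_k$. They may share randomness independent of the sources.

**Definition 2.** For a fixed power $S>0$, the minimax excess loss is
$$\Delta_n(R,k)=\inf_{\text{schemes}}\ \sup_{f\in\mathcal F_k,\ \|f\|^2\le S}\mathbb E\|\hat f-f\|^2 .$$

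Schemes may depend on $p$, $\sigma^2$ and $S$. Note that $\Delta_n\le S$ and that $\Delta_n$ is nondecreasing in $k$.

## III. Asymptotic Bounds on the Rate-Loss Function

### A. Rate-loss region

Define
$$\Lambda(s)=\frac{s}{4\int_0^1y^s(1+y)^{-2}\,dy},\qquad E(c)=\max_{0\le s\le2}\Big\{\frac s2-c\Lambda(s)\Big\}.\tag{6}$$
Since $\Lambda(s)\ge s/2$ and $\Lambda'(0)=1/2$, we have $E(c)>0$ exactly when $c<1$. Also $\Lambda(2)=1/c_0$, where
$$c_0=3-4\ln2=0.2274\ldots$$

**Theorem 1.** *Let $R>0$ and $k^2\sim c\rho\,n\ln n$ with $0<c<\infty$. Then*
$$\Delta_n(R,k)=n^{-\min\{1/2,\,E(c)\}+o(1)}.$$
*If $c>1$, then $\liminf\Delta_n(R,k)>0$. The lower bounds hold even if the learner observes $\boldsymbol X$.*

By monotonicity, zero excess loss is achievable at every positive rate when $k\le(1-\epsilon)\sqrt{\rho n\ln n}$, and at no rate when $k\ge(1+\epsilon)\sqrt{\rho n\ln n}$. The next result evaluates the scheme of [1].

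**Theorem 2.** *Under (1),*
$$\mathbb E[T]=(1+o(1))\,k+\exp\Big((1+o(1))\frac{k^2}{c_0\,\rho n}\Big).$$

For $k^2\sim c\rho n\ln n$, the expectation of (2) therefore vanishes if $c<c_0$ and diverges if $c>c_0$. By [3], the same holds for the uncompressed minimax risk with unrestricted coefficients, which equals $\sigma^2\mathbb E[T]/n$.

Both theorems depend on the random quantities
$$B(x)=\max\{|q(x)|:\ q\in\mathcal F_k,\ \max_i|q(Y_i)|\le1\},\qquad B=\max_{x\in[0,1]}B(x).$$

**Theorem 3.** *Under (1), $\ln\mathbb E[B^s]=(\Lambda(s)+o(1))\,t$ for every fixed $s>0$.*

Theorem 3 is proved in Section IV. It is convenient to set $g(u)=2\operatorname{artanh}\sqrt{1-u}$ for $0<u\le1$, and $g(u)=0$ for $u>1$. The substitution $u=4y/(1+y)^2$ gives $e^{-g(u)}=y$, and integration by parts gives
$$\gamma(s):=\int_0^1(1-e^{-sg(u)})\,du=\frac{s^2}{\Lambda(s)},\qquad\int_0^1g(u)\,du=2.\tag{7}$$

### B. Proof of Theorem 2: Least squares

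At the critical scale $e^t$ is a power of $n$, so $T$ must be compared with $B^2$ without losing powers of $n$. The next two lemmas do this.

**Lemma 1.** *We always have $T\le nB^2$. Outside an event of probability at most $ke^{-t^2/C}$, we have $T\le(1+o(1))k+Ct^7B^2$.*

*Proof.* For every $y\in[0,1]$,
$$v(y)^T\Sigma^{-1}v(y)=\max_q\frac{n\,q(y)^2}{\sum_iq(Y_i)^2}\le nB^2.\tag{8}$$
Integrating against $p$ gives the first claim.

Let $\mathcal J=\{y\in[0,1]:\min(y,1-y)\le t^7/n\}$ and $\Sigma_{\mathcal J}=\int_{\mathcal J}vv^Tp\,dy$. If $\mathcal J=[0,1]$, the first claim suffices. Otherwise, consider the independent positive semidefinite matrices
$$n^{-1}\big[v(Y_i)v(Y_i)^T\mathbf 1\{Y_i\notin\mathcal J\}+\Sigma_{\mathcal J}\big].$$
Their means sum to $I$, and by (5) their norms are at most $b=C/t^3$. By the matrix Chernoff bound [11], used as in [4], their sum dominates $(1-\epsilon)I$ except with probability at most $ke^{-\epsilon^2/(2b)}$.

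Take $\epsilon=t^{-1/2}$. On the good event $\Sigma+\Sigma_{\mathcal J}\succeq(1-\epsilon)I$, so (8) gives
$$(1-\epsilon)T\le k+\mathrm{Tr}(\Sigma_{\mathcal J}\Sigma^{-1})\le k+Ct^7B^2.\qquad\blacksquare$$

For lower bounds, we adapt the idea of placing zeros at the extreme sample points [8]. Fix $a>0$ and an integer $1\le j\le t/4$. Set
$$\epsilon=j/t,\qquad\delta=\frac{at}{\rho n}=\frac{at^2}{k^2},\qquad\kappa=\lceil k/t\rceil,\qquad d=k-j\kappa\ge(1-2\epsilon)k.$$
With $\varphi(y)=\sqrt{(\delta-y)/(1-y)}$, define
$$Z=\Big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\Big)^{d}\prod_{i:\,Y_i<\delta}\frac{\sqrt\delta-\varphi(Y_i)}{\sqrt\delta+\varphi(Y_i)}\le e^{Ct}.$$
The factor contributed by $Y_i=\delta u$ tends to $e^{-g(u)}$, and its logarithm is at most $\ln(8/u)$ in absolute value. Independence, dominated convergence and (7) give, for $j=1$ and $s>0$,
$$t^{-1}\ln\mathbb E[Z^s]\to\Lambda_a(s):=2s\sqrt a-a\gamma(s).\tag{9}$$
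Here $\Lambda_a(s)\le\Lambda(s)$, with equality when $\sqrt a=s/\gamma(s)$. For any $j$, the variance of $\ln Z$ is $O(t)$, so
$$t^{-1}\ln Z-(2\sqrt a\,d/k-2a)\to0\quad\text{in probability}.\tag{10}$$

**Lemma 2.** *We have $B\ge Z/(C\ln n)$. Outside an event of probability at most $e^{-t^2/2}$, there is a $j$-dimensional subspace of $\mathcal F_k$ whose unit vectors satisfy*
$$\sum_iq(Y_i)^2+t\int_\delta^1\frac y\delta\,q^2p\,dy\le Ct^5(8/\epsilon)^{4j}\frac n{Z^2}.\tag{11}$$

*Proof.* The function $\varphi$ maps the complement of $[\delta,1]$ in the Riemann sphere onto the right half-plane. Thus $\zeta=(1-\varphi)/(1+\varphi)$ ranges over the unit disc, and $y$ is an affine function of $\zeta+1/\zeta$. Let
$$F=\zeta^{-d}\prod_{i:\,Y_i<\delta}\frac{\varphi-\varphi(Y_i)}{\varphi+\varphi(Y_i)}.$$
The product is a finite Blaschke product in $\zeta$ with real coefficients. We have $|F|=1$ on $[\delta,1]$ and $F(Y_i)=0$ for $Y_i<\delta$. Also $F\ge Z$ on $(-\infty,0]$, since every factor increases with $\varphi\in[\sqrt\delta,1)$.

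Let $F_-$ be the principal part of $F$ at $\zeta=0$. The Lebesgue bound for Fourier partial sums gives $|F_-|\le C\ln n$ on the unit circle. The Faber-type sum $P=F_-(\zeta)+F_-(1/\zeta)$ is a real polynomial in $y$ of degree at most $d$. The difference $P-F$ is analytic in the closed disc, so $|P-F|\le C\ln n$ throughout.

Divide $P$ by a suitable multiple of $\ln n$, or replace it by $1$ when $Z\le C\ln n$. This gives a polynomial $q_0$ of degree at most $d$ with
$$|q_0|\le1\text{ on }[\delta,1]\cup\{Y_i\}_i,\qquad|q_0|\ge Z/(C\ln n)\text{ on }(-\infty,0].$$
The first claim follows.

Next, define the Fejér polynomial $K$, of degree $\kappa-1$, by $K(\sin^2\theta)=(\sin\kappa\theta/(\kappa\sin\theta))^2$. It satisfies $0\le K(y)\le\min\{1,1/(\kappa^2y)\}$ on $[0,1]$, and $K\ge1$ on $(-\infty,0]$. The sum $W=\sum_iK(Y_i)^2$ has mean $O(t)$ and $\mathbb Ee^W\le e^{2\mathbb EW}$. Hence $W\le t^2$ except with probability at most $e^{-t^2/2}$.

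Take the subspace of polynomials $q=q_0K^ju$ with $u\in\mathcal F_j$. Let $\delta_1=(j/k)^2$ and normalize $\max_{[-\delta_1,0]}|u|=1$. By (3), $|u(y)|\le(4+4y/\delta_1)^{j-1}$ for $y\ge0$. Since $\kappa^2\delta_1\ge\epsilon^2$, we get $|q|\le(8/\epsilon^2)^jK$ on $[\delta,1]$ and at every $Y_i$. As $yK^2/\delta\le1/a$, the left side of (11) is at most $Ct^2(8/\epsilon^2)^{2j}$.

At a point of $[-\delta_1,0]$ where $|u|=1$, we have $|q|\ge Z/(C\ln n)$. Thus (4) and (5) give $\|q\|\ge e^{-2j}Z/(Ck\ln n)$. Dividing by $\|q\|^2$ and using $k^2\ln^2n\le Cnt^3$ proves (11). $\blacksquare$

We now prove Theorem 2. By Cauchy–Schwarz and Theorem 3, the exceptional event of Lemma 1 contributes $o(1)$ to $\mathbb E[T]$. Hence
$$\mathbb E[T]\le(1+o(1))k+e^{(\Lambda(2)+o(1))t}.$$
Conversely, $\mathbb E[T]\ge k$ by Jensen's inequality. Apply Lemma 2 with $j=1$ and $\sqrt a=2/\gamma(2)$. Outside its exceptional event,
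$$T\ge n\Big/\sum_iq(Y_i)^2\ge e^{-o(t)}Z^2.$$
Since $Z\le e^{Ct}$, (9) gives $\mathbb E[T]\ge e^{(\Lambda(2)-o(1))t}$. Averaging the two lower bounds with weights $1-1/t$ and $1/t$ completes the proof. $\blacksquare$

### C. Proof of Theorem 1: Achievability scheme

Choose $\sigma_\Phi^2$ so that $\frac12\log_2(\sigma_U^2/\sigma_\Phi^2)<R$, and let $M_n=\lfloor2^{nR}\rfloor$. We realize the test channel with the Wyner–Ziv construction of Li and Anantharam [12].

Their conditional Poisson matching lemma [12, Lemma 2] provides shared randomness that assigns a sample of law $P$ to each distribution $P$ dominated by a fixed measure. Suppose the encoder selects the sample for $P$ and the decoder selects the sample for $Q$, where $Q$ depends on the shared randomness only through the encoder's sample. The two samples then differ with conditional probability at most $\min\{1,dP/dQ\}$, evaluated at the encoder's sample.

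By (5), the ball $\{\|f\|^2\le S\}$ has a $1/n$-net in the supremum norm with $n^{O(k)}$ elements. Let $Q_{\boldsymbol Y}$ be the uniform mixture, over $q$ in this net, of the laws $\mathcal N((q(Y_i))_i,\sigma_U^2I)$. The encoder selects a pair $(\boldsymbol U,m)$ using $\mathcal N(\boldsymbol X,\sigma_\Phi^2I)\times\mathrm{Unif}\{1,\dots,M_n\}$ and sends $m$. The decoder uses the product of $Q_{\boldsymbol Y}$ with the point mass at $m$. With $\boldsymbol\Phi=\boldsymbol U-\boldsymbol X$,
$$\ln\frac{dP}{dQ}\le-\ln M_n+O(k\ln n)+\frac n2\ln\frac{\sigma_U^2}{\sigma_\Phi^2}-\frac{|\boldsymbol\Phi|^2}{2\sigma_\Phi^2}+\frac{(|\boldsymbol N+\boldsymbol\Phi|+1)^2}{2\sigma_U^2}.$$
Since $k\ln n=o(n)$, chi-square concentration shows that $\boldsymbol U$ is recovered except with probability $e^{-n/C}$, uniformly in $f$.

The learner computes the OLS estimate and projects it onto the ball. By (2) and Jensen's inequality,
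$$\Delta_n\le4Se^{-n/C}+\mathbb E\min\{4S,\sigma_U^2T/n\}.$$
For $0\le s\le2$ we have $\min\{1,x\}\le x^{s/2}$. Lemma 1 and Theorem 3 then give
$$\Delta_n\le Ck/n+Ct^7n^{-s/2}\mathbb E[B^s]=n^{-1/2+o(1)}+n^{-s/2+c\Lambda(s)+o(1)}.$$
Optimizing over $s$ proves the upper bound. $\blacksquare$

### D. Proof of Theorem 1: Converse

The polynomials of Lemma 2 depend on the sample, whereas $f$ is chosen beforehand. We therefore need one prior that gives weight to all of them.

Let $w(y)=1+y/\delta$ and $\Sigma_w=\int wvv^Tp\,dy\succeq I$. The block matrix with rows $(\Sigma_w,I)$ and $(I,\Sigma_{1/w})$ is a Gram matrix, so $\Sigma_w^{-1}\preceq\Sigma_{1/w}$. By (5), $\mathrm{Tr}\,\Sigma_w^{-1}\le Ck\sqrt\delta\le Ct$. For a large constant $A$, draw
$$f\sim\mathcal N(0,\Gamma),\qquad\Gamma=\frac1{At}\Sigma_w^{-1}+\frac1{Ak}I.$$
Then $\mathrm{Tr}\,\Gamma\le C/A$ and $\Gamma\preceq2I/(At)$. It follows that $\mathbb Ee^{At\|f\|^2/8}\le e^{Ct}$, with $C$ independent of $A$. We can thus fix $A$ so that $\mathbb E[\|f\|^2\mathbf 1\{\|f\|^2>S\}]\le n^{-2}$.

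Any predictor may be projected onto the ball, after which its loss at an $f$ outside the ball is at most $4\|f\|^2$. Comparison with the Bayes risk given $(\boldsymbol X,\boldsymbol Y)$ yields
$$\Delta_n+4n^{-2}\ge\mathbb E\,\mathrm{Tr}\,\Pi^{-1},\qquad\Pi=\Gamma^{-1}+n\Sigma/\sigma^2.$$
Since $\mathbb E\Pi\preceq(Ak+n/\sigma^2)I$, Jensen's inequality gives $\Delta_n\ge k/(Cn)=n^{-1/2+o(1)}$.

Next, $\mathrm{Tr}\,\Pi^{-1}\ge\sum_l1/(q_l^T\Pi q_l)$ for any orthonormal family $(q_l)$. Take a basis of the subspace of Lemma 2. Since $\Gamma^{-1}\preceq At\Sigma_w$, each $q_l^T\Pi q_l$ is at most $2At$ plus a constant times the left side of (11). Therefore
$$\Delta_n\ge\frac\epsilon C\,\mathbb E\min\Big\{1,\frac{(\epsilon/8)^{4j}Z^2}{t^4n}\Big\}-O(n^{-2}).\tag{12}$$

*Case $c>1$.* Take $a=1/4$ and $j=\lfloor\epsilon_0t\rfloor$, where $\epsilon_0>0$ is so small that
$$c\,\big(1-4\epsilon_0-4\epsilon_0\ln(8/\epsilon_0)\big)>1.$$
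By (10), the minimum in (12) equals one with probability tending to one. Hence $\liminf\Delta_n>0$.

*Case $c<1$.* Let $s\in(0,2]$ attain $E(c)$, and take $j=1$ and $\sqrt a=s/\gamma(s)$. The function $\Lambda_a$ touches $\Lambda$ from below at $s$, so $\Lambda_a'(s)=\Lambda'(s)$. Tilt the law of $\boldsymbol Y$ by $Z^s/\mathbb E[Z^s]$. By (9) and Chernoff's bound on both sides, $t^{-1}\ln Z\to\Lambda'(s)$ in tilted probability.

By optimality of $s$, either $c\Lambda'(s)=1/2$, or $s=2$ and $c\Lambda'(2)\le1/2$. In both cases $\min\{1,Z^2/n\}=n^{-s/2+o(1)}Z^s$ with tilted probability tending to one. So (12) gives
$$\Delta_n\ge n^{-s/2+o(1)}\,\mathbb E[Z^s]=n^{-E(c)+o(1)}.$$

The case $c=1$ follows from monotonicity in $k$ and continuity of $E$. $\blacksquare$

## IV. Polynomials Bounded on the Training Sequence

This section proves Theorem 3. The lower bound follows from Lemma 2 and (9). For the upper bound, we dominate $\ln|q|$ by a potential adapted to the local density of the sample. We then bound this potential by the entropy cost of that density.

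### A. A preliminary bound

**Lemma 3.** *For each $s>0$ there is a constant $C$ such that $\mathbb E[B^s]\le e^{Ct}$ for large $n$.*

*Proof.* Let $q$ attain $B=|q(x^*)|$. For $1\le j\le k$, split $[0,1]$ into intervals of length $h=1/\lceil(20k/j)^2\rceil$, and let $\mathcal I$ be one containing $x^*$. By (4), $|q|\le Be^j$ on $|z-x^*|\le100h$. The Taylor polynomial $P$ of $q$ at $x^*$, of degree less than $j$, thus satisfies $|q-P|\le B30^{-j}$ on $\mathcal I$.

By (3), the set $\{x\in\mathcal I:|P(x)|>B9^{-j}\}$ has measure at least $h/2$. It has at most $j$ components, and $|q|>Be^{-3j}$ on it. Split $\mathcal I$ into $8j$ equal pieces. If $B>e^{3j}$, at least $2j$ of them contain no sample point. A union bound gives
$$\mathbb P[B>e^{3j}]\le h^{-1}2^{8j}e^{-nh/C}\le Ck^2e^{6j-j^2/(Ct)}.\tag{13}$$

If $B>2^{(i+2)k}$, then by (3) the set $\{|q|\le1\}\cap[0,1]$ has measure less than $2^{-i}$. It has at most $k$ components, so it meets at most $3k$ of the $2^ik$ equal subintervals of $[0,1]$. It contains the whole sample. Hence, for $i$ at least a constant $i_0$,
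$$\mathbb P[B>2^{(i+2)k}]\le2^{3ik}(C2^{-i})^n\le2^{-in/2}.\tag{14}$$

By (13), the range $B\le e^{3k}$ contributes at most $Ck^3e^{Ct}$ to $\mathbb E[B^s]$. By (13) with $j=k$, the range $e^{3k}<B\le2^{(i_0+2)k}$ contributes at most $e^{O(k)-n/C}$. By (14), the rest contributes $o(1)$. $\blacksquare$

### B. An entropy bound for potentials

For $b\ge0$ and complex $w$, let $h_b(w)=|\mathrm{Im}\sqrt{w-b}|$. Let $\psi(u)=u\ln u-u+1$ on $[0,1]$. The Riesz measure of a subharmonic function is its Laplacian divided by $2\pi$.

**Lemma 4.** *Let $\nu:[0,\infty)\to[0,1]$ be a step function with finitely many steps, equal to one outside a bounded set, and let $\lambda>0$. There is a continuous subharmonic function $H\ge\lambda h_0$ on $\mathbb C$, whose Riesz measure lies on $[0,\infty)$ and has density at most $\nu$, such that for all $s>0$*
$$sH(0)\le\frac{\lambda^2}4\Lambda(s)+\int_0^\infty\psi(\nu(x))\,dx.\tag{15}$$

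*Proof.* We treat each level set of $\nu$ separately. The construction combines a superposition of Green functions, as in [13], with the sliding argument behind the Remez inequality.

*Step 1: a half-line.* We have $h_b\ge h_0$ and
$$h_b(w)=\sqrt b+\int_b^\infty\ln\Big|1-\frac wx\Big|\frac{dx}{2\pi\sqrt{x-b}}.$$
For a number $\ell>0$ chosen below, set
$$\lambda_b=4\sqrt{(\ell-b)_+},\qquad H_b=\int_0^{\lambda_b}h_{b+u^2/16}\,du\ \ge\ \lambda_bh_0.$$
The Riesz measure $\mu_b$ of $H_b$ lies on $[b,\infty)$. Its density is $O(x^{-1/2})$ at infinity, and is everywhere at most
$$\int_0^{4\sqrt{x-b}}\frac{du}{2\pi\sqrt{x-b-u^2/16}}=1.$$
Moreover,
$$H_b(0)=\lambda_b\sqrt\ell-\int_b^\infty g(x/\ell)\,dx.\tag{16}$$
Indeed, both sides vanish for $b\ge\ell$, and for $0<b<\ell$ both have derivative $\sqrt\ell\,d\lambda_b/db+g(b/\ell)$.

*Step 2: a level set.* For $0<\tau<1$, let $b=b(\tau)=|\{\nu\le\tau\}|$. Let $\Theta$ be the increasing, length-preserving map from $[b,\infty)$ onto $\{\nu>\tau\}$, up to finitely many points. It satisfies $\Theta(x)\le x$, with equality for large $x$, and $|\Theta(x)-\Theta(x')|\ge|x-x'|$. Define
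$$H^\tau(w)=H_b(0)+\int\ln\frac{|\Theta(x)-w|}{x}\,d\mu_b(x).$$
This function is continuous and subharmonic, with Riesz density at most $\mathbf 1\{\nu>\tau\}$. The properties of $\Theta$ give
$$H^\tau(0)\le H_b(0),\qquad H^\tau(\Theta(x))\ge H_b(x)\ge0,$$
and $H^\tau-H_b\to0$ at infinity.

The function $H^\tau-\lambda_bh_0$ is therefore nonnegative on the closure of $\{\nu>\tau\}$, superharmonic off that set, and has nonnegative lower limit at infinity. By the minimum principle, it is nonnegative everywhere.

*Step 3: superposition.* By continuity, choose $\ell$ so that $\int_0^1\lambda_{b(\tau)}\,d\tau=\lambda$. Let $H=\int_0^1H^\tau d\tau$, which is a finite convex combination. Then $H\ge\lambda h_0$, and its Riesz density is at most $\nu$.

The function $\nu^*(x)=|\{\tau\in(0,1):b(\tau)\le x\}|$ is the nondecreasing rearrangement of $\nu$, so $\int\psi(\nu^*)=\int\psi(\nu)$. By (16),
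$$H(0)\le\lambda\sqrt\ell-\int_0^\infty g(x/\ell)\,\nu^*(x)\,dx.$$
For $y\ge0$ we have $yu+\psi(u)\ge1-e^{-y}$, with equality at $u=e^{-y}$. Taking $y=sg(x/\ell)$ and $u=\nu^*(x)$ gives
$$sH(0)\le s\lambda\sqrt\ell-\gamma(s)\ell+\int\psi(\nu).$$
The first two terms sum to at most $s^2\lambda^2/(4\gamma(s))$. By (7), this proves (15). $\blacksquare$

### C. From potentials to sample points

Fix $0<\eta<1/2$ and an integer $m$ that is large in terms of $\eta$. Call the intervals $[im,(i+1)m)$, $i\ge0$, *cells*.

**Lemma 5.** *Let $L\ge2m^3$. Let $\Xi\subset[0,\infty)$ be an $m^{-2}$-separated set with $N_{\mathcal I}\le m$ points in each cell $\mathcal I$. Let $H\ge0$ be continuous and subharmonic, with Riesz measure $\mu$ on $[0,\infty)$ of density at most $(1-\eta)N_{\mathcal I}/m$ on each cell meeting $[0,2L]$. If an entire function $F$ satisfies $|F|\le1$ on $\Xi$ and $\ln|F|\le H$ on $L\le|w|\le2L$, then*
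$$\ln|F(0)|\le H(0)+Cm^3\ln m.$$

*Proof.* Let $Q$ be the maximum of $\ln|F|-H$ on $|w|\le2L$, and suppose $Q>0$. This function is subharmonic off the support of $\mu$. The maximum is therefore attained at a point $w^*\in[0,L)$ of that support, and $w^*\notin\Xi$. Put $r=m^3$ and
$$\chi(x)=\ln^+\frac r{|x-w^*|},\qquad V_\mu=\int\chi\,d\mu\le2r,\qquad V_\Xi=\sum_{\xi\in\Xi}\chi(\xi).$$

We first show that $V_\Xi\ge V_\mu+1$. For a cell $\mathcal I$, let $D\ge m/2$ be the supremum of the distances from $w^*$ to its points. If $D\le r$, the mean of $\chi$ on $\mathcal I$ is at most $\ln(r/D)+6m/D$. For $D\ge2m$ this follows from $|x-w^*|\ge D-m$. For $D<2m$, the mean of $\ln(D/|x-w^*|)$ is at most $1+\ln4<3$.

If $D\le r-24m/\eta$, concavity of $D\ln(r/D)$ gives $D\ln(r/D)\ge12m/\eta$ for large $m$. The mean of $\chi$ on such a cell is then at most $(1+\eta/2)\chi(\xi)$ for each $\xi\in\mathcal I$. The other cells on which $\chi\ne0$ number $O(1/\eta)$, and $\chi=O(m/(\eta r))$ on them. Hence
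$$V_\mu\le(1-\eta/2)V_\Xi+O\big(m^2/(\eta^2r)\big).$$
Since $w^*$ lies in the closure of a cell with $N_{\mathcal I}\ge1$, we have $V_\Xi\ge\ln(r/m)$. Thus $V_\Xi\ge V_\mu+1$ for large $m$.

On the disc $|w-w^*|<r$, let $\Omega$ be an analytic function whose real part is the Poisson integral of $H$, so that $\mathrm{Re}\,\Omega\ge H$. Set $F_1=Fe^{-Q-\Omega}$. Then $|F_1|\le1$ in the disc, $|F_1|\le e^{-Q}$ at the points of $\Xi$ in the disc, and $|F_1(w^*)|=e^{-V_\mu}$ by Jensen's formula.

The disc contains at most $4r$ points of $\Xi$. The Lagrange interpolant $P$ of $F_1$ at these points is bounded in the disc by
$$\vartheta=4r(2rm^2)^{4r}e^{-Q}.$$
Dividing $F_1-P$ by the Blaschke product of these points gives
$$e^{-V_\mu}\le\vartheta+(1+\vartheta)e^{-V_\Xi}.$$
Therefore $\vartheta\ge e^{-2r}/4$, and so $Q\le Cr\ln m$. $\blacksquare$

### D. Proof of Theorem 3: Upper bound

Fix $s>0$ and $0<\eta<1/2$. By Lemma 3 applied with $2s$, there is a constant $A$ with $\mathbb E[B^s\mathbf 1\{B>e^{At}\}]\le1$. It remains to treat the event $\mathcal G=\{B\le e^{At}\}$. Set
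$$m=\lceil t^{1/4}\rceil,\qquad L=8A^2t/\eta^2,\qquad\omega=\min\{t^2/n,\sqrt{t/n}\}.$$
Then $\omega\to0$ and $L/n=o(\omega)$. We bound $B(x)$ uniformly in $x\le1/2$. The other half is symmetric, since $p(1)\ge\rho$.

*Step 1: localization.* Define
$$(\theta,\lambda)=\begin{cases}\big((1-\eta)\rho,\ (2+4\eta)\sqrt t\,\big),&x<\omega,\\ \big(\min p,\ 2\eta\sqrt t\,\big),&x\ge\omega.\end{cases}$$
For large $n$, the points $\xi_i=\theta n(Y_i-x)$ have intensity at least one on $[0,3L]$. Let $q$ attain $B(x)$, and put
$$F(w)=q\Big(x+\frac w{\theta n}\Big)e^{-Atw/L}.$$
Then $|F(0)|=B(x)$, and $|F(\xi_i)|\le1$ whenever $\xi_i\ge0$.

Let $L\le|w|\le2L$ and $\zeta=w/(\theta n)$. We have
$$|x+\zeta|-\mathrm{Re}(x+\zeta)\le|\zeta|-\mathrm{Re}\,\zeta=2h_0(\zeta)^2.$$
For $b\ge\omega$ we have the stronger bound
$$|b\pm\zeta|-\mathrm{Re}(b\pm\zeta)\le(\mathrm{Im}\,\zeta)^2/b\le4|\zeta|h_0(\zeta)^2/\omega=o(h_0(\zeta)^2).$$
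On $\mathcal G$, (4) therefore gives
$$\ln|q(x+\zeta)|\le At+\big(2\cdot\mathbf 1\{x<\omega\}+o(1)\big)\sqrt{\rho t/\theta}\;h_0(w).$$
Since $h_0(w)\le\sqrt{2L}$, we also have
$$-\frac{At}L\mathrm{Re}\,w=\frac{At}L\big(2h_0(w)^2-|w|\big)\le-At+\eta\sqrt t\,h_0(w).$$
Adding these bounds shows that $\ln|F|\le\lambda h_0$ on the annulus.

*Step 2: a bound in terms of counts.* Split each cell meeting $[0,2L]$ into $m^2$ slots of length $1/m$. Call a slot occupied if its initial part of length $1/m-1/m^2$ contains some $\xi_i$. Let $N_{\mathcal I}$ be the number of occupied slots in $\mathcal I$, capped at $m$. Keeping one such point from each of $N_{\mathcal I}$ occupied slots gives an $m^{-2}$-separated set $\Xi$.

Let $\nu=\min\{1,N_{\mathcal I}/((1-\eta)m)\}$ on these cells, and $\nu=1$ elsewhere. Apply Lemma 4 with $\lambda/(1-\eta)^2$ in place of $\lambda$, and multiply the resulting function by $(1-\eta)^2$. The product satisfies the hypotheses of Lemma 5. As $m^3\ln m=o(t)$, we obtain on $\mathcal G$, for every fixed $s'>0$,
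$$s'\ln B(x)\le\frac{\lambda^2\Lambda(s')}{4(1-\eta)^2}+\Psi+o(t),\qquad\Psi=(1-\eta)^2\int\psi(\nu).\tag{17}$$

*Step 3: averaging over the counts.* We show that $\mathbb Ee^\Psi\le C$. Adding sample points cannot increase $\Psi$, and a Poisson variable of mean $n$ is at most $n$ with probability at least $1/2$. At the cost of a factor two, we may therefore take the sample size to be Poisson.

The slots are then independent. For large $n$, each cell has on average at least $m'=(1-\eta/2)m$ occupied slots. For $i<(1-\eta)m$, Chernoff's bound gives $\mathbb P[N_{\mathcal I}=i]\le e^{-m'\psi(i/m')}$. On this event the cell contributes at most $(1-\eta)m\,\psi(i/m')$ to $\Psi$, and for larger $i$ it contributes zero.

Since $i/m'$ is bounded away from one, each cell contributes a factor at most $1+me^{-m/C}$ to $\mathbb Ee^\Psi$. There are $O(m^4)$ cells, so the product is bounded.

*Step 4: the maximum over $x$.* By Markov's polynomial inequality, $B$ is at most twice the maximum of $B(x)$ on a grid of spacing $1/(2k^2)$. Only $O(t^3)$ grid points lie within $\omega$ of an endpoint, and for these we use (17) with $s'=s$. For the other $O(k^2)$ points, we use (17) with $s'>s$ and Jensen's inequality. This gives
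$$\mathbb E[B^s\mathbf 1_{\mathcal G}]\le\exp\Big(\frac{(1+2\eta)^2}{(1-\eta)^2}\Lambda(s)t+o(t)\Big)+k^{2s/s'}\exp\Big(\frac{s\,\eta^2\Lambda(s')}{s'(1-\eta)^2}t+o(t)\Big).$$
Since $\ln k=O(t)$, we can fix $s'$ so that $k^{2s/s'}\le e^{\Lambda(s)t/2}$. Letting $n\to\infty$ and then $\eta\to0$ yields $\limsup t^{-1}\ln\mathbb E[B^s]\le\Lambda(s)$. $\blacksquare$

## V. Numerical Results

Take $k^2\sim c\rho n\ln n$, and write the expected excess loss as $n^{-r+o(1)}$. The optimal exponent $r$ is $\min\{1/2,E(c)\}$, and that of OLS is $\min\{1/2,1-c/c_0\}$. By Theorem 3, $\Lambda$ is a limit of convex functions, so it is convex. The maximum in (6) is thus attained at $s=2$ exactly when $c\le c_1=1/(2\Lambda'(2))\approx0.123$. The table evaluates these formulas.

| $c$ | Maximizing $s$ | Optimal exponent | OLS exponent |
|---|---|---|---|
| up to $c_0/2\approx0.114$ | 2 | 0.5 | 0.5 |
| $c_1\approx0.123$ | 2 | 0.459 | 0.459 |
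| 0.2314 | 1 | 0.20 | −0.02 |
| 0.3916 | 1/2 | 0.08 | −0.72 |
| 1 | 0 | 0 | −3.40 |

OLS has the optimal exponent exactly when $c\le c_1$. For $c_0<c<1$, its expected loss diverges, while projecting the same estimate onto the power constraint makes the loss vanish with the optimal exponent. The errors in these exponents are only shown to be $o(1)$, so the table should not be read as a finite-blocklength approximation.

## VI. Conclusion

Under a power constraint, the largest polynomial order that can be learned from $n$ coded samples is $(1+o(1))\sqrt{\rho n\ln n}$. This threshold does not depend on the positive rate, and it depends on the side information only through its smaller endpoint density. The test-channel scheme with plain least squares reaches a fraction $\sqrt{3-4\ln2}\approx0.477$ of this order in expectation. Adding a projection attains both the threshold and the exact minimax exponent.

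The form of the constraint matters. With a known bound on $\|f\|_\infty$, clipped least squares is consistent whenever $k\ln n=o(n)$ [14, Ch. 11]. The window around $c=1$, orders proportional to $n$, and densities that vanish at an endpoint are not covered here.
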